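\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\CP}{C_{\mathrm P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{propo}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\title{On the computational complexity of posterior sampling with small observational noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling for nonlinear inverse problems with Gaussian prior and noise level $\sigma$ is studied, and the optimal worst-case dependence of the cost on $\sigma$ is determined. A warm start is assumed and multimodality is measured by a weak Poincar\'e constant $P$. A Levenberg--Marquardt version of the preconditioned Crank--Nicolson algorithm is shown to mix in essentially $P/\sigma$ steps. This bound needs no convexity or rank condition and is independent of the state space dimension. The main result is that no algorithm does better. Under the randomized strong exponential time hypothesis, running time $(P/\sigma)^{1-\eta}$ is impossible for every $\eta>0$, even if the forward map is an explicitly given quadratic polynomial. Unconditionally, $\sigma^{-1+o(1)}$ evaluations of a smooth forward map are needed, even for data generated by the model. In particular, no sampler can be independent of the noise variance in general.
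\end{abstract}

\section{Introduction}

Let $\mu_0=N(0,C)$ be a Gaussian prior on a separable Banach space $\X$, and let data $y\in\R^m$ be modelled as a realization of
\begin{equation}\label{eq:model}
Y=G(U)+\sigma\zeta,\qquad U\sim\mu_0,\quad \zeta\sim N(0,I)\ \text{ independent},
\end{equation}
with a nonlinear forward map $G\colon\X\to\R^m$. Bayesian inversion requires samples from the posterior $\mu$ given by
\begin{equation}\label{eq:mu}
\frac{\d\mu}{\d\mu_0}(u)=\frac1Z\,\e^{-\Phi(u)},\qquad \Phi(u)=\frac{|y-G(u)|^2}{2\sigma^2}.
\end{equation}
This can be expensive because $\X$ is large and because $\sigma$ is small.

The first difficulty is addressed by the preconditioned Crank--Nicolson (pCN) Metropolis algorithm \cite{CRSW}, which has a dimension independent spectral gap under various conditions \cite{HSV,ALPW24,KimRao}. To address the second, Rudolf and Sprungk \cite{RS18} introduced a generalized pCN (gpCN) proposal whose covariance is built from a linearization of $G$. In their simulations its performance depended neither on the dimension nor on $\sigma$. They called the latter property variance independence. They also defined versions with a state-dependent covariance, and left open both their analysis and the question whether the additional work pays off.

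Robustness with respect to $\sigma$ has since been studied for targets which are Gaussian or concentrate at a point or along a linear manifold \cite{RS22}. On a flat ridge the random walk Metropolis algorithm moves on the time scale $\sigma^{-2}$ \cite{BRTP}. On curved ridges, the experiments in \cite{AGT} show that proposals based on the local Fisher metric also degenerate, whereas a constrained Hamiltonian method does not. General bounds such as those in \cite{ALPW24,CCSW} are linear in the Lipschitz constant of $\nabla\Phi$, which is of order $\sigma^{-2}$.

We ask how the cost of the \emph{best possible} algorithm depends on $\sigma$. Some restriction is needed, because small noise can split the posterior into separated modes, and because even finding a point with $G(u)\approx y$ can be hard. We remove these two obstacles in the usual way. We measure the cost in terms of a weak Poincar\'e constant $P$ of $\mu$, and we grant a warm start. The answer is then $P/\sigma$, in the following sense.
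\begin{enumerate}
\item A pCN algorithm with a Levenberg--Marquardt (LM) proposal mixes in essentially $P/\sigma$ steps whenever $DG$ is Lipschitz continuous (Theorem~\ref{theo:upper}). The bound involves neither the dimension of $\X$ nor the norm or the rank of $DG$. For data generated by \eqref{eq:model} it does not involve $m$ either.
\item Our main result is Theorem~\ref{theo:main}. Under the randomized strong exponential time hypothesis, no algorithm samples in time $(P/\sigma)^{1-\eta}$ times a polynomial in the size of the problem, for any $\eta>0$. This holds for \emph{quadratic} maps $G$ whose coefficients are the input, and for every polynomial relation between $P$ and $1/\sigma$. Already the assumption $\mathrm{NP}\ne\mathrm{RP}$ excludes variance independence (Corollary~\ref{cor:indep}).
\item Without any hypothesis, $\sigma^{-1+o(1)}$ evaluations of a smooth $G$ are needed, even if $P=\sigma^{-o(1)}$ and the data are drawn from \eqref{eq:model} (Theorem~\ref{theo:typical}).
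\end{enumerate}
Thus, in the worst case a simple Metropolis algorithm has the optimal exponent among all algorithms, including those which use the explicit formula for $G$.

Earlier lower bounds are of a different kind. They concern particular Markov chains started far from the bulk \cite{BMNW}, or they count evaluations of an unknown potential \cite{CGLL,HZ}, or they place a cryptographic problem in a non-Gaussian prior \cite{GJPPX}. Counting evaluations cannot prove the second statement, since a quadratic map on $\R^N$ is determined by $N+1$ evaluations of $G$ and $DG$. We know of no earlier running time lower bound for explicit polynomial potentials which matches the mixing time of a Markov chain under a Poincar\'e inequality.

All three statements come from the length scale $\sqrt\sigma$. Below this scale $G$ differs from its linearization by less than the noise, and this gives the upper bound. Just above it, quadratic equations observed with accuracy $\sigma$ can carry out an arbitrary computation. We use them to read $\log_2(1/\sigma)$ binary digits of a point on a two-dimensional torus and to test whether these digits satisfy a given Boolean formula. The posterior has a narrow well wherever they do. In two dimensions such wells increase the Poincar\'e constant only by a logarithmic factor.

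Section~\ref{sec:pre} fixes the notation. The LM-pCN algorithm is defined in Section~\ref{sec:alg} and analysed in Section~\ref{sec:conv}. Sections~\ref{sec:quad} and~\ref{sec:typ} contain the two lower bounds, and Section~\ref{sec:out} discusses their limits. Facts on Gaussian measures are collected in Appendix~\ref{app:gauss} and two technical proofs in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}

Throughout, $G$ is continuously differentiable, $C\colon\X^*\to\X$ is the covariance operator of $\mu_0$, and
\[
\kappa^2:=\int_\X\|u\|^2\,\mu_0(\d u)\in(0,\infty).
\]
In a Hilbert space, $\kappa^2$ is the trace of $C$. We write $\osc f=\sup f-\inf f$ and $\|\nu-\mu\|_{\rm tv}=\sup_A|\nu(A)-\mu(A)|$. A probability measure $\nu$ with $\nu\le M\mu$ is called an $M$-warm start.

\subsection{Weak Poincar\'e inequalities}

We call $f$ \emph{smooth cylindrical} if it is a bounded $C^1$ function, with bounded derivative, of finitely many elements of $\X^*$. For such $f$ let $|\nabla f(u)|^2:=Df(u)\,CDf(u)$. If $\mu_0=N(0,I)$ on $\R^N$, this is the squared Euclidean norm of the gradient. The next notion is from \cite{RW}.

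\begin{defi}
For $\delta\ge0$, the \emph{Poincar\'e constant of $\mu$ with defect $\delta$} is the least $\CP(\delta)\in[0,\infty]$ such that
\[
\Var_\mu f\le \CP(\delta)\int|\nabla f|^2\,\d\mu+\delta\,(\osc f)^2
\]
for all smooth cylindrical $f$.
\end{defi}

We have $\CP(\delta)\le\CP(0)$, and $\CP(0)$ is the usual Poincar\'e constant. It is at most one for linear $G$. It also stays bounded as $\sigma\to0$ for a class of measures which concentrate on connected manifolds \cite{GHS}. The defect plays the same role as the restriction of the target in \cite[Section~4.4]{RS18}. Indeed, for $\mu_S=\mu(\,\cdot\mid S)$,
\begin{equation}\label{eq:restrict}
\Var_\mu f\le\int\big(f-\mu_S(f)\big)^2\d\mu\le\mu(S)\Var_{\mu_S}f+\mu(S^c)(\osc f)^2 .
\end{equation}
Hence $\CP(\delta)$ is at most the Poincar\'e constant of $\mu_S$ whenever $\mu(S^c)\le\delta$.

\subsection{Markov chains and Dirichlet forms}

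A $\mu$-reversible transition kernel $K$ acts as a self-adjoint contraction on $L_2(\mu)$. It is \emph{positive} if $\langle Kf,f\rangle_\mu\ge0$ for all $f$. Its Dirichlet form is $\mathcal E(f)=\langle f-Kf,f\rangle_\mu$. We use the following simple case of the theory in \cite{ALPW22}.

\begin{lem}\label{lem:decay}
Let $K$ be $\mu$-reversible and positive. Assume that, for some $\gamma\in(0,1]$ and $\delta\ge0$,
\[
\Var_\mu f\le\gamma^{-1}\mathcal E(f)+\delta(\osc f)^2
\]
for all bounded measurable $f$. Then every $M$-warm start $\nu$ satisfies
\[
\|\nu K^n-\mu\|_{\rm tv}\le\tfrac M2\sqrt{\e^{-\gamma n}+\delta}.
\]
\end{lem}

\begin{proof}
Positivity gives $K^2\le K$, and therefore
\[
\Var_\mu(Kf)\le\Var_\mu f-\mathcal E(f)\le(1-\gamma)\Var_\mu f+\gamma\delta(\osc f)^2 .
\]
Since $\osc(Kf)\le\osc f$, iteration yields $\Var_\mu(K^nf)\le(\e^{-\gamma n}+\delta)(\osc f)^2$. Take $f=\d\nu/\d\mu\in[0,M]$. Then $K^nf$ is the density of $\nu K^n$, and the Cauchy--Schwarz inequality finishes the proof.
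\end{proof}

\section{Metropolis with Levenberg--Marquardt proposals}\label{sec:alg}

\subsection{Motivation}

The pCN proposal ignores the data. A move of length $\tau$ changes $G$ by $O(\tau)$, so one expects it to be accepted only if $\tau\lesssim\sigma$. A proposal which treats the linear part of $G$ exactly leaves an error $O(\tau^2)$, and this suggests $\tau\approx\sqrt\sigma$. To benefit from the larger step, the move and its reverse should use the same linearization. We therefore linearize at a randomly perturbed copy of the current state, which is then kept fixed during the acceptance step.

\subsection{A well-defined transition kernel}

Fix $\tau\in(0,1]$ and put $s^2=\tau^2/(1+\tau^2)$. For $z\in\X$ let $L_z=DG(z)$ and
\[
G_z(v)=G(z)+L_z(v-z),\qquad \Phi_z(v)=\frac{|y-G_z(v)|^2}{2\sigma^2},\qquad \Delta_z=\Phi-\Phi_z .
\]
We define the probability measures
\[
\pi_z=N\big((1-s^2)z,\,s^2C\big),\qquad \mu_z\propto\e^{-\Phi}\pi_z,\qquad Q_z\propto\e^{-\Phi_z}\pi_z .
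\]

\begin{defi}[LM-pCN Metropolis]\label{def:alg}
From the state $u$, a transition of the kernel $K_\tau$ proceeds as follows.
\begin{enumerate}
\item Draw $\xi\sim\mu_0$ and set $z=u+\tau\xi$.
\item Draw $v\sim Q_z$.
\item Move to $v$ with probability $\min\{1,\exp(\Delta_z(u)-\Delta_z(v))\}$, and otherwise stay at $u$.
\end{enumerate}
\end{defi}

The measure $Q_z$ is the posterior of a linear Gaussian model. With independent $v_0\sim\pi_z$ and $\zeta\sim N(0,I)$, a sample is
\begin{equation}\label{eq:proposal}
v=v_0+s^2CL_z^*\big(s^2L_zCL_z^*+\sigma^2I\big)^{-1}\big(y+\sigma\zeta-G_z(v_0)\big).
\end{equation}
One transition thus needs two new values of $G$, one derivative and one linear solve. No determinant occurs.

From now on let $U\sim\mu$ and $\xi\sim\mu_0$ be independent, and put $\tilde U=U+\tau\xi$. By Appendix~\ref{app:gauss}, $\mu_z$ is the conditional law of $U$ given $\tilde U=z$. Let $U'$ be a conditionally independent copy of $U$ given $\tilde U$. Note that
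\begin{equation}\label{eq:weight}
w_z:=\frac{\d\mu_z}{\d Q_z}=\e^{-\Delta_z}\int\e^{\Delta_z}\,\d\mu_z .
\end{equation}

\begin{propo}\label{propo:rev}
The kernel $K_\tau$ is $\mu$-reversible and positive, and
\[
\mathcal E(f)=\frac12\,\E\left[\frac{(f(U)-f(U'))^2}{\max\{w_{\tilde U}(U),\,w_{\tilde U}(U')\}}\right].
\]
\end{propo}

\begin{proof}
For fixed $z$, steps 2 and 3 form a kernel $K^z$. Started from $\mu_z$, its accepted moves are distributed as
\[
\min\{w_z(u)^{-1},w_z(v)^{-1}\}\,\mu_z(\d u)\,\mu_z(\d v).
\]
This measure is symmetric, so $K^z$ is $\mu_z$-reversible. As in \cite{RU}, the identity $\min\{a,b\}=\int_0^\infty\one_{\{a>t\}}\one_{\{b>t\}}\,\d t$ shows that accepted moves contribute an integral of squares to $\langle K^zf,f\rangle_{\mu_z}$. Rejections contribute a nonnegative term as well. All assertions now follow from $\langle K_\tau f,g\rangle_\mu=\E\langle K^{\tilde U}f,g\rangle_{\mu_{\tilde U}}$.
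\end{proof}

\begin{remark}
Replacing $L_z$ by zero gives a pCN algorithm. In a Hilbert space $Q_z$ has the gpCN covariance $s^2(C^{-1}+\Gamma)^{-1}$ with $\Gamma=s^2\sigma^{-2}L_z^*L_z$. This is the operator suggested in \cite[Section~5]{RS18}, damped by the factor $s^2$. In finite dimensions the mean of $Q_z$ minimizes
\[
\Phi_z(v)+\tfrac12|C^{-1/2}v|^2+\tfrac1{2\tau^2}|C^{-1/2}(v-z)|^2,
\]
which is a Levenberg--Marquardt step from $z$.
\end{remark}

\begin{remark}
The ingredients of the algorithm are known. The auxiliary point is that of \cite{TP} and of the proximal sampler \cite{LST,CCSW}. It is combined with linearized state space models in \cite{CS}. In optimization, the prox-linear method benefits in the same way from the curvature of $G$ being the relevant smoothness parameter \cite{DP}. Our contribution is the analysis below and the proof that its outcome is optimal.
\end{remark}

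\section{Convergence of LM-pCN Metropolis}\label{sec:conv}

We first consider exact resampling from $\mu_z$. We then compare it with the Metropolis step and estimate the linearization error.

\subsection{Comparison with exact resampling}

Let $\mathcal D(f)=\E\Var(f(U)\mid\tilde U)=\frac12\E(f(U)-f(U'))^2$. In finite dimensions and without defect, the next lemma is contained in the analysis of the proximal sampler in \cite{CCSW}.

\begin{lem}\label{lem:ideal}
Let $\CP(\delta)\le P$ and $A=2+P\tau^{-2}$. Then every bounded measurable $f$ satisfies
\[
\Var_\mu f\le A\,\mathcal D(f)+\delta(\osc f)^2 .
\]
\end{lem}

\begin{proof}
Let $g$ be smooth cylindrical. Then so is $\bar g(u)=\E g(u+\tau\xi)$. Fix $u$ and put $l=D\bar g(u)$. By \eqref{eq:ibp} we have $\E[g(u+\tau\xi)\,l(\xi)]=\tau\,l(Cl)$. Since $l(\xi)$ is centred with variance $l(Cl)$, the Cauchy--Schwarz inequality gives $\tau^2|\nabla\bar g(u)|^2\le\Var g(u+\tau\xi)$. Hence
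\begin{align*}
\Var g(\tilde U)&=\E\Var(g(\tilde U)\mid U)+\Var_\mu\bar g\\
&\le(1+P\tau^{-2})\,\E\Var(g(\tilde U)\mid U)+\delta(\osc g)^2 .
\end{align*}
This extends to all bounded measurable $g$. Indeed, such a function is the limit, in $L_2$ of the law of $\tilde U$, of smooth cylindrical functions with values in $[\inf g,\sup g]$.

Now take $g(z)=\mu_z(f)$. Then $\osc g\le\osc f$ and $\Var_\mu f=\mathcal D(f)+\Var g(\tilde U)$. Moreover, $\E\Var(g(\tilde U)\mid U)\le\E(g(\tilde U)-f(U))^2=\mathcal D(f)$.
\end{proof}

With $\Delta=\Delta_{\tilde U}(U)$, we measure the quality of the linearization by
\[
\err(y):=\P(\Delta<-1)+\E\big[\e^{\Delta}\one_{\{\Delta>1\}}\big].
\]

\begin{propo}\label{propo:compare}
In the setting of Lemma~\ref{lem:ideal},
\[
\Var_\mu f\le 11A\,\mathcal E(f)+\big(\delta+A\err(y)\big)(\osc f)^2 .
\]
\end{propo}

\begin{proof}
The integral in \eqref{eq:weight} is at most $\e+\E[\e^\Delta\one_{\{\Delta>1\}}\mid\tilde U=z]$. By Markov's inequality, it exceeds $\e+1$ at $z=\tilde U$ with probability at most $\E[\e^\Delta\one_{\{\Delta>1\}}]$. Since $\e(\e+1)<11$, we obtain $\P(w_{\tilde U}(U)>11)\le\err(y)$, and the same holds for $U'$. Proposition~\ref{propo:rev} therefore gives
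\[
\mathcal D(f)\le11\,\mathcal E(f)+\err(y)(\osc f)^2,
\]
and we insert this into Lemma~\ref{lem:ideal}.
\end{proof}

\subsection{The linearization error}

\begin{lem}\label{lem:err}
Let $\Lambda\ge0$ and $\ell\ge2$. Assume that $DG$ is $\beta$-Lipschitz on the closed ball of radius $5\kappa\sqrt{\Lambda+\ell}$ around zero, and let
\begin{equation}\label{eq:tau}
\tau^{-2}=1+12\,\beta\kappa^2\,\ell\sqrt{\Lambda+\ell}\,/\sigma .
\end{equation}
\begin{enumerate}
\item If $Z\ge\e^{-\Lambda}$, then $\err(y)\le10\,\e^{-\ell}$.
\item If $\Lambda=0$ and $Y$ is given by \eqref{eq:model}, then $\E\err(Y)\le10\,\e^{-\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $r=(y-G(U))/\sigma$ and $b=(G(U)-G_{\tilde U}(U))/\sigma$, so that
\[
\Delta=-\langle r,b\rangle-\tfrac12|b|^2,\qquad \Phi_{\tilde U}(U)=\tfrac12|r+b|^2 .
\]
Let $\bar r=\sqrt{2(\Lambda+\ell)}$ and $X=\|\xi\|^2/(2\kappa^2)$. Let $\mathcal G$ be the event that $\|U\|^2$ and $\|\xi\|^2$ are both at most $2\kappa^2(1+\bar r^2)$. On $\mathcal G$ the points $U$ and $\tilde U$ lie in the given ball, and Taylor's formula yields
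\begin{equation}\label{eq:taylor}
|b|\le\frac{\beta\kappa^2\tau^2}{\sigma}X\le\frac{X}{12\,\ell\sqrt{\Lambda+\ell}}\le\frac{X}{8\ell\bar r}.
\end{equation}
Let $\P_0$ and $\E_0$ refer to $U\sim\mu_0$. By \eqref{eq:borell}, $\P_0(\mathcal G^c)\le2\e^{-\Lambda-\ell}$.

\emph{First assertion.} For every event $\mathcal A$ we have
\[
\P(\mathcal A)\le\e^{\Lambda}\,\E_0\big[\e^{-|r|^2/2}\one_{\mathcal A}\big],\qquad
\E\big[\e^\Delta\one_{\mathcal A}\big]\le\e^{\Lambda}\,\E_0\big[\e^{-|r+b|^2/2}\one_{\mathcal A}\big].
\]
Hence $\mathcal G^c$ contributes at most $4\e^{-\ell}$ to $\err(y)$. On $\mathcal G$ there are three contributions.

If $|r|\le\bar r$ and $X\le3\ell$, then $|b|\le3/(8\bar r)$ and $\Delta\ge-1$. Thus
\[
\P(\{\Delta<-1\}\cap\mathcal G)\le\P(|r|>\bar r)+\P(X>3\ell)\le2\e^{-\ell}.
\]

If $|r|>2\bar r$, then $|r+b|\ge\bar r$, because \eqref{eq:taylor} gives $|b|\le\bar r$ on $\mathcal G$. This event contributes at most $\e^{\Lambda-\bar r^2/2}=\e^{-\ell}$ to the second term of $\err(y)$.

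If $|r|\le2\bar r$, then $\Delta\le X/(4\ell)$. By \eqref{eq:borell}, $(X-1)/2$ is stochastically dominated by a standard exponential variable. The contribution to the second term is therefore at most
\[
\E\big[\e^{X/(4\ell)}\one_{\{X>4\ell\}}\big]\le\int_{2\ell-1/2}^\infty\e^{(1+2t)/(4\ell)-t}\,\d t\le2\,\e^{3/2-2\ell}\le2\e^{-\ell}.
\]
The sum of all contributions is less than $10\e^{-\ell}$.

\emph{Second assertion.} After averaging over $Y$, we have $U\sim\mu_0$, and $r\sim N(0,I)$ is independent of $(U,\xi)$. Given $(U,\xi)$, the variable $\Delta$ has the law $N(-|b|^2/2,|b|^2)$. Weighting this law by $\e^\Delta$ reverses the sign of its mean. So both terms of $\err$ have the conditional value $\P(\Delta<-1\mid U,\xi)$. On $\mathcal G$ we have $X\le3\ell$ and $|b|\le1/(4\sqrt\ell)$, and this value is at most
\[
\exp\Big(-\frac{(1-|b|^2/2)^2}{2|b|^2}\Big)\le\e^{-\ell}.
\]
Hence $\E\err(Y)\le2\big(\e^{-\ell}+\P_0(\mathcal G^c)\big)\le6\e^{-\ell}$.
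\end{proof}

\subsection{Mixing time}

\begin{theo}[Convergence of LM-pCN Metropolis]\label{theo:upper}
Let $\varepsilon\in(0,1)$, $M\ge1$ and $P,\Lambda,\beta\ge0$. Put
\[
T=(1+P)\Big(1+\frac{\beta\kappa^2\sqrt{1+\Lambda}}{\sigma}\Big),
\]
let $\ell\ge2\log(140\,TM^2/\varepsilon^3)$, and choose $\tau$ by \eqref{eq:tau}. Assume that $DG$ is $\beta$-Lipschitz on the closed ball of radius $5\kappa\sqrt{\Lambda+\ell}$ around zero. Suppose that one of the following holds:
\begin{enumerate}
\item $Z\ge\e^{-\Lambda}$;
\item $\Lambda=0$, and $y$ lies outside a certain exceptional set which has probability at most $\varepsilon$ under \eqref{eq:model}.
\end{enumerate}
If $\CP(\varepsilon^2/M^2)\le P$, then every $M$-warm start $\nu$ satisfies
\[
\|\nu K_\tau^n-\mu\|_{\rm tv}\le\varepsilon\qquad\text{for all }n\ge66\,\ell^{5/2}\,T .
\]
\end{theo}

\begin{proof}
In both cases $\err(y)\le10\e^{-\ell}/\varepsilon$ by Lemma~\ref{lem:err}. In the second case the failure of this inequality defines the exceptional set, and we use Markov's inequality. Since $\Lambda+\ell\le\ell(1+\Lambda)$, we have $A=2+P\tau^{-2}\le12\,\ell^{3/2}T$. Using $120\,\ell^{3/2}\e^{-\ell/2}\le140$ we get
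\[
A\err(y)\le140\,T\e^{-\ell/2}/\varepsilon\le\varepsilon^2/M^2 .
\]
By Propositions~\ref{propo:rev} and~\ref{propo:compare}, Lemma~\ref{lem:decay} applies with $\gamma=(132\,\ell^{3/2}T)^{-1}$ and $\delta=2\varepsilon^2/M^2$. For the stated $n$ we have $\e^{-\gamma n}\le\e^{-\ell/2}\le\varepsilon^2/M^2$, which proves the assertion.
\end{proof}

\begin{remark}
The number $Z$ equals $(2\pi\sigma^2)^{m/2}$ times the density of $Y$ at $y$. If this density stays bounded below as $\sigma\to0$, one can take $\Lambda=m\log(1/\sigma)+O(1)$ in the first case.

The smoothness assumption holds globally for the elliptic test problem of \cite[Section~3.3]{RS18}, with $\X=C[0,1]$. There $G_j(u)=2\lambda_u([0,x_j])$ for the probability measure $\lambda_u\propto\e^{-u(x)}\d x$. The value $D^2G_j(u)[h,h']$ is twice the joint third cumulant of $\one_{[0,x_j]}$, $h$ and $h'$ under $\lambda_u$. It is bounded by $2\|h\|_\infty\|h'\|_\infty$, so $\beta\le2\sqrt m$.
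\end{remark}

\section{Optimality for quadratic forward maps}\label{sec:quad}

In this section $\X=\R^N$, $\mu_0=N(0,I)$ and $y=0$. Algorithms are randomized and work with finitely many digits. We state the sampling problem, prove an inequality for narrow wells, and then encode Boolean formulas into posteriors.

\subsection{The sampling problem}

\begin{defi}[Quadratic posterior sampling]\label{def:problem}
An instance consists of a polynomial map $G\colon\R^N\to\R^m$ of degree at most two with rational coefficients in $[-1,1]$, a rational $\sigma\in(0,1]$, and positive integers $P,\Lambda,M$. It is promised that
\[
Z\ge\e^{-\Lambda}\qquad\text{and}\qquad\CP\big(1/(64M^2)\big)\le P .
\]
The \emph{size} $L$ is the bit length of the instance plus $N+m+\Lambda+M$. An algorithm may draw independent samples from some $M$-warm start, each to $\poly(L)$ digits. It has to return a rational vector which can be coupled with $U\sim\mu$ so that the two are at distance at most $\sigma$ with probability at least $3/4$.
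\end{defi}

\begin{cor}\label{cor:upper}
Quadratic posterior sampling can be solved in time $(P/\sigma)\poly(L)$.
\end{cor}

This follows from Theorem~\ref{theo:upper} and a control of rounding errors, see Appendix~\ref{app:round}. We show that it is optimal under the randomized version of the strong exponential time hypothesis \cite{IP,CIP}:

\begin{quote}
\textbf{(SETH)} For every $\eta>0$ there is a $k$ such that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of $k$-CNF formulas with $V$ variables in time $O(2^{(1-\eta)V})$.
\end{quote}

\subsection{Narrow wells in two dimensions}

Let $\T=\R/\mathbb Z$. The following lemma uses the frequency splitting of \cite{BG}.

\begin{lem}\label{lem:well}
There is an absolute constant $c$ such that for all $H\ge2$, all measurable $W\colon\T^2\to[0,H]$ and all $f$ in the Sobolev space $H^1(\T^2)$,
\[
\int_{\T^2}f^2\,W\le c\Big(1+\log H\int_{\T^2}W\Big)\int_{\T^2}\big(f^2+|\nabla f|^2\big).
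\]
The same holds on any fixed square, with another constant.
\end{lem}

\begin{proof}
Denote the last integral by $I$. Write $f=f_1+f_2$, where $f_1$ contains the Fourier modes $j\in\mathbb Z^2$ with $|j|^2\le H$. By the Cauchy--Schwarz inequality,
\[
\|f_1\|_\infty^2\le I\sum_{|j|^2\le H}\frac1{1+4\pi^2|j|^2}\le c'I\log H .
\]
Moreover, $\int f_2^2\le I/H$. Now use $\int f^2W\le2\|f_1\|_\infty^2\int W+2H\int f_2^2$. The case of a square follows by even reflection.
\end{proof}

\subsection{From formulas to circuits}

Fix $k\ge3$ and a rational $p\ge0$. For the rest of this section, $\lesssim$, $O$ and $\poly$ hide constants which depend only on $k$ and $p$, and $n$ is sufficiently large. Let $\varphi$ be a $k$-CNF formula with
\[
V=2n+\lfloor2pn\rfloor
\]
variables and without repeated clauses. It has $\poly(n)$ clauses.

Put $d=2+\lceil2p\rceil$. A point $\theta\in\T^d$ has binary digits at the positions $(i,j)$ with $1\le i\le d$ and $0\le j<n$. The digit at $(i,j)$ is \emph{true} if $2^j\theta_i\bmod1\in[0,\frac12)$. Thus
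\[
s_{ij}(\theta)=\sin(2\pi2^j\theta_i)
\]
is nonnegative for a true digit and nonpositive for a false one. We identify the variables of $\varphi$ with $V$ positions, among them all positions with $i\le2$. Define
\begin{align*}
B&=\{\theta\in\T^d:\text{the digits of $\theta$ satisfy }\varphi\},\\
B'&=\{\theta\in B:|s_{ij}(\theta)|\ge1/(4V)\text{ at all $V$ positions}\},
\end{align*}
and write $|B|$ for the Lebesgue measure. The formula has $2^V|B|$ satisfying assignments, and each of them confines $(\theta_1,\theta_2)$ to a square of area $4^{-n}$. Hence, for fixed $\theta_3,\dots,\theta_d$,
\begin{equation}\label{eq:slice}
\big|\{(\theta_1,\theta_2):\theta\in B\}\big|\le4^{-n}2^V|B|\le4^{pn}|B| .
\end{equation}

\begin{lem}\label{lem:flip}
If each variable of $\varphi$ is negated independently with probability $1/2$, then the resulting formula satisfies $|B'|\ge|B|/2$ with probability at least $1/2$.
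\end{lem}

\begin{proof}
The negations do not change $|B|$, and a fixed $\theta$ belongs to the new set $B$ with probability $|B|$. Each set $\{|s_{ij}|<1/(4V)\}$ has measure at most $1/(4V)$. Thus $\E|B\setminus B'|\le|B|/4$, and Markov's inequality applies.
\end{proof}

A \emph{circuit} is an ordered set of wires. There is one input wire for each of the $V$ positions, and it carries $s_{ij}(\theta)$. Every other wire $g$ carries $q_g(a,b)$, where $a$ and $b$ are the values of two earlier, possibly equal, wires, and $q_g$ is one of
\[
ab,\qquad \tfrac12a(3-b),\qquad\tfrac12(1\pm a),\qquad1-a .
\]
On $[-2,2]^2$ these polynomials satisfy $|\partial_aq_g|+|\partial_bq_g|\le4$.

\begin{lem}\label{lem:circuit}
In time $\poly(n)$ one can construct a circuit of depth $D=O(\log n)$ in which all wires take values in $[-1,1]$, and whose output $F(\theta)\in[0,1]$ satisfies
\[
F\le1/n\ \text{ outside }B,\qquad F\ge1-1/n\ \text{ on }B' .
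\]
\end{lem}

\begin{proof}
The map $t\mapsto t(3-t^2)/2$ takes two wires. It is odd and increasing and maps $[-1,1]$ onto itself. On $[0,\frac12]$ it multiplies $t$ by at least $11/8$, and on $[\frac12,1]$ it multiplies $1-t$ by at most $5/8$. Let $\epsilon=1/\poly(n)$ be chosen below. By applying the map $O(\log n)$ times to each input we obtain numbers $t_{ij}$ which have the sign of $s_{ij}$ and satisfy $|t_{ij}|\ge1-\epsilon$ on $B'$.

To a positive literal we assign $(1-t_{ij})/2$, and to a negative one $(1+t_{ij})/2$. This number lies in $[0,1]$. It is at least $1/2$ if the literal is false, and at most $\epsilon$ if the literal is true and $\theta\in B'$. To a clause we assign one minus the product of these numbers over its literals. This is at most $1-2^{-k}$ for a violated clause, and at least $1-\epsilon$ for every clause if $\theta\in B'$.

We multiply the clause values along a balanced tree and square the result until the exponent lies in $[2^k\log n,2^{k+1}\log n]$. The output is at most $1/n$ outside $B$. On $B'$ it is at least $1-\epsilon\poly(n)$, where the polynomial does not depend on $\epsilon$. It remains to choose $\epsilon$ small enough.
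\end{proof}

\subsection{From circuits to posteriors}

The unknown $u\in\R^N$ consists of complex numbers $z_{ij}$, for $1\le i\le d$ and $0\le j<n$, and of one real number $x_g$ for each wire. We use the rescaled quantities
\[
\hat z_{ij}=2^jz_{ij},\qquad \hat x_g=2^nx_g .
\]
The components of $G$ are as follows, where a complex component counts as two real ones:
\begin{align*}
G_{i0}&=|z_{i0}|^2-1,\\
G_{ij}&=4^{-j}\big(\hat z_{ij}-\hat z_{i,j-1}^2\big)=2^{-j}z_{ij}-\tfrac14z_{i,j-1}^2&&\text{for }j\ge1,\\
G_g&=4^{-n}\big(\hat x_g-\operatorname{Im}\hat z_{ij}\big)&&\text{for the input wire at }(i,j),\\
G_g&=4^{-n}\big(\hat x_g-q_g(\hat x_a,\hat x_b)\big)&&\text{for a wire with predecessors }a,b,\\
G_*&=\sigma\rho\,\big(1-\hat x_{\rm out}\big).
\end{align*}
There are $m=N-d+1=\poly(n)$ real components. We choose
\[
\Lambda=mn^2,\qquad R=2mn,\qquad h=\frac1{3\cdot5^DnR},\qquad\sigma=h\,4^{-n},
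\]
so that $1/h=\poly(n)$. The parameter $\rho$ ranges over the grid
\[
\mathcal R=\{j/n:j\in\mathbb N\}\cap(0,2\sqrt V].
\]
In the variables $z_{ij}$ and $x_g$, the map $G$ is quadratic with rational coefficients in $[-1,1]$.

\begin{remark}
Describing a computation by quadratic equations is classical \cite{BSS}, and repeated squaring also produces the oscillations of Nesterov's Chebyshev--Rosenbrock function \cite{Jarre}. What matters here is the scaling. The variable $z_{ij}$ oscillates with frequency $2^j$ but has amplitude $2^{-j}$, so the set on which the posterior concentrates has moderate slope. At the same time, the noise is small enough for all $n$ squarings to be reliable.
\end{remark}

We use $\theta_i=\arg(z_{i0})/(2\pi)$ and the residuals $r=(G_{ij},G_g)/\sigma\in\R^{m-1}$ as coordinates. Solving for $u$ in the order of the equations gives
\begin{equation}\label{eq:chart}
\begin{aligned}
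\hat z_{i0}&=\sqrt{1+\sigma r_{i0}}\;\e^{2\pi\mathrm i\theta_i},&\qquad
\hat z_{ij}&=\hat z_{i,j-1}^2+4^j\sigma r_{ij},\\
\hat x_g&=\operatorname{Im}\hat z_{ij}+hr_g,&
\hat x_g&=q_g(\hat x_a,\hat x_b)+hr_g .
\end{aligned}
\end{equation}
This defines a smooth bijection $\Psi$ from $\Omega=\T^d\times[-R,R]^{m-1}$ onto the set $S$ of all $u$ whose $m-1$ residuals lie in $[-R,R]$. The map $\Psi$ does not depend on $\rho$.

\begin{lem}\label{lem:chart}
The following statements hold on $\Omega$.
\begin{enumerate}
\item The absolute Jacobian determinant of $\Psi$ is constant and at least $\sigma^{m-1}$.
\item We have $|\hat x_{\rm out}-F(\theta)|\le1/n$ and $|\Psi|\lesssim1$.
\item The derivative of $\Psi$ has norm at most $\poly(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
The system \eqref{eq:chart} is block triangular. Its diagonal blocks have the absolute determinants $\pi\sigma$ for $z_{i0}$, $(2^j\sigma)^2$ for $z_{ij}$, and $2^n\sigma$ for $x_g$. This proves the first statement.

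Fix $i$ and put $\epsilon_j=|\hat z_{ij}-\exp(2\pi\mathrm i2^j\theta_i)|$. Then $\epsilon_0\le\sigma R$ and
\[
\epsilon_j\le(2+\epsilon_{j-1})\epsilon_{j-1}+2\cdot4^j\sigma R .
\]
By induction, $\epsilon_j\le8\cdot4^j\sigma R\le2hR\le1$ for $j<n$. Hence an input wire deviates by at most $3hR$ from its value in the circuit. By the bound on the derivatives of $q_g$ and a second induction, a wire of depth $l$ deviates by at most $3\cdot5^lhR\le1/n$. In particular $|\hat z_{ij}|\le2$ and $|\hat x_g|\le2$, so that $|\Psi|^2\le6d+4^{1-n}N\lesssim1$.

For the third statement, differentiate \eqref{eq:chart} with respect to one real coordinate. Suppose that this coordinate appears in the formula for $\hat z_{il}$. Then the derivative of $\hat z_{il}$ is $O(1)$, because $4^l\sigma\le1$. For $j>l$, the derivative of $\hat z_{ij}$ is obtained from it by multiplication with $\prod_{t=l}^{j-1}2\hat z_{it}$. This product has modulus at most
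\[
2^j\exp\Big(\sum_{t<n}\epsilon_t\Big)\le2^j\e^{3hR}\le2^{j+1}.
\]
So all partial derivatives of $\hat z_{ij}$ are $O(2^j)$. By induction on the depth, those of $\hat x_g$ are $O(5^D2^n)$. After undoing the rescaling, all partial derivatives of $\Psi$ are $O(5^D)=\poly(n)$.
\end{proof}

Let $\omega$ be the probability measure on $\Omega$ under which all coordinates are independent, $\theta$ is uniform, and each residual is standard normal conditioned on $[-R,R]$. Each factor has Poincar\'e constant at most one, and hence so has $\omega$. Let $\nu$ be the image of $\omega$ under $\Psi$. By \eqref{eq:chart}, it can be sampled to $\poly(n)$ digits in time $\poly(n)$.

\begin{propo}\label{propo:hard}
Assume that $|B'|\ge|B|/2>0$. Then, for at least one $\rho\in\mathcal R$, the posterior has the following properties:
\begin{enumerate}
\item $Z\ge\e^{-\Lambda}$;
\item $\nu$ is an $M$-warm start with $M\lesssim1$;
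\item $\mu\big(\Psi(B\times[-R,R]^{m-1})\big)\ge3/4$;
\item $\CP(\sigma^m)\le4^{pn}\poly(n)$.
\end{enumerate}
\end{propo}

\begin{proof}
Put $H=\e^{\rho^2/2}$. By Lemma~\ref{lem:chart}, the restriction $\mu_S$ is the image under $\Psi$ of $W\omega/\omega(W)$, where
\[
W=H\exp\Big(-\tfrac12|\Psi|^2-\tfrac12\rho^2(1-\hat x_{\rm out})^2\Big).
\]
We have $\rho^2\le4V\lesssim n$. By Lemmas~\ref{lem:circuit} and~\ref{lem:chart} there is therefore a constant $c_1\in(0,1]$, depending only on $k$ and $p$, such that
\begin{equation}\label{eq:W}
c_1\le W\le c_1^{-1}+H\one_B(\theta)\ \text{ on }\Omega,\qquad W\ge c_1H\ \text{ if }\theta\in B' .
\end{equation}
Let $c_0=20/c_1^2$. Since $2^{-V}\le|B|\le1$, we have $2\le\log(c_0/|B|)\le V$. Along the grid $\mathcal R$, the number $\rho^2/2$ runs from below $1$ to above $V$ in steps of size at most one. So we can choose $\rho\in\mathcal R$ with
\[
c_0\le H|B|\le\e\,c_0 .
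\]

Integrating over $S$ only, we find $Z\ge(2\pi)^{-N/2}\sigma^{m-1}c_1/H$. Hence $\log(1/Z)\lesssim mn$, and the first property follows for large $n$. Outside $S$ we have $\Phi\ge R^2/2\ge2\Lambda$, so
\begin{equation}\label{eq:Sc}
\mu(S^c)\le\e^{-\Lambda}\le\sigma^m .
\end{equation}

By \eqref{eq:W}, $\omega(W)\le c_1^{-1}+\e c_0$. Thus $\d\nu/\d\mu_S\le\omega(W)/c_1\lesssim1$, and \eqref{eq:Sc} gives the second property.

Further, $\omega(W)\ge c_1H|B'|\ge c_1c_0/2$. So the event $\{\theta\notin B\}$ has $\mu_S$-probability at most $2/(c_1^2c_0)=1/10$. Together with \eqref{eq:Sc} this gives the third property.

Finally, let $f\in C^1(\Omega)$ with $\omega(f)=0$. We apply Lemma~\ref{lem:well} in the variables $(\theta_1,\theta_2)$ to the weight $H\one_B$, with all other coordinates fixed. By \eqref{eq:slice} this weight has integral at most $\e c_04^{pn}$, and $\log H\lesssim n$. We then integrate over the other coordinates and use \eqref{eq:W} and the Poincar\'e inequality for $\omega$:
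\[
\int f^2W\,\d\omega\lesssim n4^{pn}\int\big(f^2+|\nabla f|^2\big)\d\omega\lesssim n4^{pn}\int|\nabla f|^2\,W\,\d\omega .
\]
So $W\omega/\omega(W)$ has Poincar\'e constant $O(n4^{pn})$. By the chain rule and Lemma~\ref{lem:chart}, $\mu_S$ has Poincar\'e constant at most $4^{pn}\poly(n)$. The fourth property now follows from \eqref{eq:restrict} and \eqref{eq:Sc}.
\end{proof}

\subsection{The optimal exponent}

\begin{theo}[Optimality for quadratic maps]\label{theo:main}
Assume (SETH) and let $\eta\in(0,1)$. Then no randomized algorithm solves quadratic posterior sampling in time
\[
(P/\sigma)^{1-\eta}\poly(L).
\]
For each rational $p\ge0$, this remains true if only instances with $\sigma^{-p}\le P\le\sigma^{-p-\eta}$ and $\CP(\sigma^m)\le P$ are admitted.
\end{theo}

\begin{proof}
Suppose that such a sampler exists, and let $k\ge3$ be arbitrary. Given a $k$-CNF formula, we add $O(1)$ unused variables so that the number of variables has the form $V=2n+\lfloor2pn\rfloor$. Formulas with small $n$ are solved by enumeration. We negate the variables at random and construct $G$ for each of the $\poly(n)$ values $\rho\in\mathcal R$.

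We take $\Lambda$ as above and a constant integer $M$ as in Proposition~\ref{propo:hard}. For $P$ we take an integer of size $\sigma^{-p}\poly(n)$ which exceeds both $\sigma^{-p}$ and the bound in that proposition. For large $n$ we have $P\le\sigma^{-p-\eta}$ and $\sigma^m\le1/(64M^2)$. Moreover,
\[
L\le\poly(n),\qquad P/\sigma\le4^{(1+p)n}\poly(n)\le2^V\poly(n).
\]

For each $\rho$ we run the sampler, supply it with samples from $\nu$, and stop it if it exceeds its time bound. From the coordinates $z_{i0}$ of the output we compute the angles up to an error $\sigma$. We then test the assignments which belong to the resulting dyadic cube of side $2^{-n}$ and to its $3^d-1$ neighbours. We accept if one of them satisfies the formula. The total time is $2^{(1-\eta)V}\poly(n)$.

An unsatisfiable formula is never accepted. Now let the formula be satisfiable. By Lemma~\ref{lem:flip}, with probability at least $1/2$ Proposition~\ref{propo:hard} applies, and then some $\rho$ gives an admissible instance. For this $\rho$, with probability at least $3/4-1/4=1/2$, the output is within distance $\sigma$ of a point $\Psi(\theta,r)$ with $\theta\in B$. That point has $|z_{i0}|\ge1/2$, so the computed angles differ from $\theta$ by $O(\sigma)$, which is less than $2^{-n}$. Hence the cube containing $\theta$ is tested and the formula is accepted.

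The success probability is at least $1/4$, and four repetitions raise it above $2/3$. Thus $k$-SAT is decided in time $O(2^{(1-\eta/2)V})$ for every $k$, contrary to (SETH).
\end{proof}

For $p=0$ the reduction has $P\le\poly(n)$. So an arbitrary polynomial dependence on $P$ does not help.

\begin{cor}[No variance independence]\label{cor:indep}
Under (SETH), quadratic posterior sampling cannot be solved in time $\sigma^{-1+\eta}\poly(P,L)$ for any $\eta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be solved in time $\poly(P,L,\log(1/\sigma))$.
\end{cor}

\begin{proof}
Use the preceding reduction with $p=0$. In the first case it runs in time $2^{(1-\eta)V}\poly(n)$. In the second case, with $k=3$, it decides $3$-SAT in polynomial time with one-sided error.
\end{proof}

\section{Optimality for data generated by the model}\label{sec:typ}

In Section~\ref{sec:quad} the data were chosen together with $G$. We now show that the exponent is the same when the data are drawn from \eqref{eq:model}, and here no complexity hypothesis is needed. An algorithm receives $y$ and makes adaptive \emph{queries}, each of which returns $G$ and all its derivatives at one point. Its other computations are free. Hiding a well from such an algorithm is a known technique \cite{CGLL,HZ}. Here the well has to be created by the random data, and the Poincar\'e constant has to remain small in the presence of the noise.

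\begin{theo}[Optimality for typical data]\label{theo:typical}
Let $\X=\R^2$ and $\mu_0=N(0,I)$. There is a constant $c$ such that the following holds for all sufficiently small $\sigma$ and a suitable $m=m(\sigma)$. For every randomized algorithm with at most
\[
q=\frac{1}{c\,\sigma\sqrt{\log(1/\sigma)}}
\]
queries there is a smooth $G\colon\R^2\to\R^m$ with $1$-Lipschitz derivative such that, with probability at least $0.9$ over the data \eqref{eq:model},
\[
\CP(0)\le\e^{c\sqrt{\log(1/\sigma)}},\qquad\mu_0\le\sigma^{-4}\mu,
\]
and the law of the output is at total variation distance at least $0.8$ from $\mu$.
\end{theo}

For comparison, the second case of Theorem~\ref{theo:upper} shows that LM-pCN Metropolis, started from the prior, samples such posteriors with $\sigma^{-1-o(1)}$ queries, apart from a set of data of arbitrarily small fixed probability.

\begin{proof}
In this proof $\lesssim$ and $O$ hide absolute constants.

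\emph{Construction.} Divide $[-3,3]^2$ into $J$ equal square cells. Fix a small $a>0$ and a smooth $\chi\colon[0,1]\to[0,1]$ which is symmetric about $\frac12$, nondecreasing on $[0,\frac12]$, zero on $[0,a]$ and one on $[2a,\frac12]$. Let $\psi_j$ be the function $\chi(x_1)\chi(x_2)$, rescaled to the $j$th cell and extended by zero. We call $\{\psi_j=1\}$ the core of that cell. For $a$ small enough, the cores have total prior probability at least $0.98$. Each cell and each core has prior probability of order $1/J$.

Put $m=100J$ and $\rho=\sqrt{2\log J}+4$. Choose independent uniform labels $\iota(j)\in\{1,\dots,m\}$ and set
\[
G_\iota(u)=\sigma\rho\sum_{j=1}^J\psi_j(u)\,e_{\iota(j)},
\]
where $e_1,\dots,e_m$ are the unit vectors. Then $\|D^2G_\iota\|\lesssim\sigma\rho J$. We take for $J$ a perfect square of order $\sigma^{-1}/\sqrt{\log(1/\sigma)}$ such that $\|D^2G_\iota\|\le1$. The posterior is $W\mu_0/\mu_0(W)$, where $W=1$ outside the cells and
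\begin{equation}\label{eq:Wtyp}
W=\exp\Big(\rho\,\psi_j\,y_{\iota(j)}/\sigma-\tfrac12\rho^2\psi_j^2\Big)\qquad\text{on cell }j .
\end{equation}

\emph{The typical posterior.} Let $U$, $\zeta$ and $Y$ be as in \eqref{eq:model}, and consider the following events:
\begin{enumerate}
\item $U$ lies in the core of some cell $j_*$;
\item no other cell has the label $\iota(j_*)$;
\item $|\zeta_{\iota(j_*)}|\le3$ and $\max_i|\zeta_i|\le\rho$;
\item the $\mu_0$-integral of $W$ over the complement of cell $j_*$ is at most $100$.
\end{enumerate}
Given the first two events, $W(u)$ has mean one with respect to $\zeta$ for every $u$ outside cell $j_*$. Markov's inequality and union bounds therefore show that all four events occur with probability at least $0.94$, if $J$ is large.

Suppose that they occur. On the core of cell $j_*$,
\[
W\ge\exp(\rho^2/2-3\rho)\ge J\exp\big(\sqrt{2\log J}-5\big).
\]
Hence this core has posterior probability at least $0.9$ for large $J$. Since all $y_i/\sigma$ lie in $[-\rho,\rho+3]$,
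\[
\e^{-3\rho^2/2}\le W\le H:=\e^{(\rho+3)^2/2}=J\e^{O(\sqrt{\log J})},\qquad\mu_0(W)\lesssim1+H/J .
\]
This gives $\d\mu_0/\d\mu=\mu_0(W)/W\le J^4\le\sigma^{-4}$. In Appendix~\ref{app:holes} we prove that
\begin{equation}\label{eq:holes}
\CP(0)\lesssim1+\mu_0(W)\log H+H/J,
\end{equation}
and the right-hand side is $\e^{O(\sqrt{\log J})}$.

\emph{The algorithm.} Condition on the first event only. Then $Y=\sigma(\rho\,e_{\iota(j_*)}+\zeta)$, and each value of $j_*$ has probability $O(1/J)$. Let $\iota'$ arise from $\iota$ by drawing the label of $j_*$ afresh. The pair $(\iota',Y)$ is independent of $j_*$. So the algorithm, run with $G_{\iota'}$ and $Y$, places a query or its output in the interior of cell $j_*$ with probability $O((q+1)/J)$. If it does not, then the run with $G_\iota$ and the same internal randomness is identical, because the two maps differ only on a compact subset of that interior.

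Now choose $c$ large. By Markov's inequality, outside an event of probability $0.01$ the output lies in the core of $j_*$ with conditional probability at most $0.1$, given $(\iota,U,Y)$. Altogether, the three assertions hold with probability at least $0.9$ over $(\iota,Y)$. Hence they hold with at least this probability over $Y$ for some fixed $\iota$.
\end{proof}

\section{Outlook}\label{sec:out}

The lower bounds are worst-case statements, and the hard forward maps depend on $\sigma$. They do not conflict with variance independence for special problems, such as a fixed $G$ whose derivative has full rank along $G^{-1}(y)$, where the constrained method of \cite{AGT} is a natural candidate. They show that any proof of variance independence has to use more than smoothness and isoperimetry.

Several questions remain open. Theorem~\ref{theo:upper} gives a mixing time from a warm start, but not an $L_2$ spectral gap, and it does not say how to find the warm start. The quadratic instances of Theorem~\ref{theo:main} satisfy a Poincar\'e inequality after removing a set of probability at most $\sigma^m$, and we do not know whether this removal can be avoided. Finally, we do not know whether the two lower bounds can be combined, that is, whether quadratic forward maps remain hard for data generated by the model.

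\appendix
\section*{Appendix}

\section{Gaussian measures}\label{app:gauss}

Let $\xi\sim\mu_0$. We use three standard facts, see \cite{Bog}.

First, Gaussian concentration gives $\P(\|\xi\|>\kappa(1+\sqrt{2t}))\le\e^{-t}$ for $t\ge0$. Here we use that $\kappa$ bounds both $\E\|\xi\|$ and the standard deviation of $l(\xi)$ for $\|l\|\le1$. Consequently,
\begin{equation}\label{eq:borell}
\P\big(\|\xi\|^2>2\kappa^2(1+2t)\big)\le\e^{-t}.
\end{equation}

Second, for smooth cylindrical $g$ and $l\in\X^*$,
\begin{equation}\label{eq:ibp}
\E[g(\xi)\,l(\xi)]=\E[Dg(\xi)\,Cl].
\end{equation}

Third, jointly Gaussian vectors with zero cross-covariance are independent. Let $U\sim\mu_0$ be independent of $\xi$ and let $\tilde U=U+\tau\xi$. Since $(1-s^2)\tau^2=s^2$, the vector $U-(1-s^2)\tilde U$ is uncorrelated with $\tilde U$ and has covariance $s^2C$. Hence $\pi_z$ is the conditional law of $U$ given $\tilde U=z$. Weighting the joint law by $\e^{-\Phi(U)}/Z$ changes the law of $U$ to $\mu$ and this conditional law to $\mu_z$.

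\section{Proofs}\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:upper}}\label{app:round}

We have $\kappa^2=N$ and $\beta\le2N\sqrt m$. By Theorem~\ref{theo:upper} with $\varepsilon=1/8$, the exact chain is within total variation distance $1/8$ of $\mu$ after $n_0=(P/\sigma)\poly(L)$ steps. Note that $\log n_0\le\poly(L)$.

The law of each state is at most $M\mu\le M\e^\Lambda\mu_0$. So, with probability at least $0.99$, all states and all Gaussian variates up to time $n_0$ have norm at most $\poly(L)$. The matrix inverted in \eqref{eq:proposal} is at least $\sigma^2I$. On this range, the proposal and the acceptance probability therefore have Lipschitz constants $2^{\poly(L)}$ in their arguments. They can be computed with error at most $2^{-b}$ in time $\poly(L,b)$.

We regard the variates of the computed chain as roundings of exact ones. Suppose that the computed and the exact state differ by at most $2^{-b}$. Their auxiliary points are Gaussian with covariance $\tau^2I$, so they can be coupled to coincide except with probability $2^{-b}/\tau$. We use the same remaining variates in both chains. The proposal depends on the state only through the auxiliary point, and so the two proposals differ by at most $2^{-b}$. The two acceptance decisions differ with probability at most $2^{\poly(L)-b}$. If they agree, the new states again differ by at most $2^{-b}$.

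Thus the chains stay $2^{-b}$-close up to time $n_0$, except with probability $0.01+n_02^{\poly(L)-b}$. A suitable $b=\poly(L)$ makes this less than $1/8$ and ensures $2^{-b}\le\sigma$. \qed

\subsection{Proof of inequality \eqref{eq:holes}}\label{app:holes}

Let $f$ be smooth cylindrical and put $I=\int|\nabla f|^2W\,\d\mu_0$. On $[-3,3]^2$ the measure $\mu_0$ is comparable to the Lebesgue measure. The difficulty is that $W$ can be very small inside the cells.

Call the image of $[a,1-a]^2$ in a cell its inner square. The rest of the cell is a connected Lipschitz domain of fixed shape, on which $W=1$. By the Sobolev extension theorem and the Poincar\'e inequality on this domain, there is a function $\tilde f\in H^1_{\rm loc}(\R^2)$ which equals $f$ outside the inner squares and satisfies
\[
\int_{\text{cell}}|\nabla\tilde f|^2\lesssim\int_{\text{cell}\,\setminus\,\text{inner square}}|\nabla f|^2
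\]
for every cell. The constant does not depend on $J$, since the inequality is invariant under scaling. Hence $\int|\nabla\tilde f|^2\d\mu_0\lesssim I$. Lemma~\ref{lem:well} on $[-3,3]^2$ and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:ext}
\int\big(\tilde f-\mu_0(\tilde f)\big)^2W\,\d\mu_0\lesssim\big(1+\mu_0(W)\log H\big)I .
\end{equation}

The difference $g=f-\tilde f$ vanishes outside the inner squares. Put $W_-=\min\{1,W\}$. By \eqref{eq:Wtyp}, on cell $j$ the function $\log W$ is a concave function of $\psi_j$ which vanishes at $\psi_j=0$. So $W_-$ is a nonincreasing function of $\psi_j$. It follows that $W_-$ is nondecreasing along the horizontal segment from a point $u$ to the nearer vertical side of its cell. This segment has length $O(J^{-1/2})$, and for almost every $u$ the Cauchy--Schwarz inequality gives
\[
g(u)^2\,W_-(u)\lesssim J^{-1/2}\int_{\text{segment}}(\partial_1g)^2\,W_- .
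\]
We integrate over all cells and use $W\le HW_-$. This yields
\[
\int g^2W\,\d\mu_0\lesssim\frac HJ\int|\nabla g|^2\,W_-\,\d\mu_0\lesssim\frac HJ\int\big(|\nabla f|^2W+|\nabla\tilde f|^2\big)\d\mu_0\lesssim\frac HJ\,I .
\]
Together with \eqref{eq:ext}, this bounds $\int(f-\mu_0(\tilde f))^2W\,\d\mu_0$ by a constant multiple of $(1+\mu_0(W)\log H+H/J)\,I$. Dividing by $\mu_0(W)$ proves \eqref{eq:holes}. \qed

\end{document}
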